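# How far do quadratic models follow ReLU networks into the catapult phase?

Claude

*Autonomous unpublished manuscript*

## Abstract

Neural quadratic models (NQMs) have been proposed as a description of how wide networks generalize at super-critical learning rates. We find the exact point at which this description fails for a two-layer ReLU network of width $m$ trained on one example. At learning rate $(2+\delta)/\lambda_0$, where $\lambda_0$ is the initial tangent kernel and $\delta$ is small, the learned predictions of the network and of its NQM differ, up to vanishing terms, by $\sqrt m\,\delta^4$ times an explicit, asymptotically uniform random factor. The two models therefore agree if and only if $\delta=o(m^{-1/8})$. For one-dimensional inputs the threshold is $m^{-1/12}$. Beyond the threshold, the test loss of the network diverges with the width, while that of the NQM stays at the value of the linear model. The cause is the neurons that die in the last steps before the training loss peaks.

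## 1 Introduction

At small learning rates, a wide network $f(w;x)$ learns the same function as its linearization

$$f_{\rm lin}(w)=f(w_0)+\nabla f(w_0)^T(w-w_0),\tag{1}$$

up to an error that vanishes with the width $m$ (Jacot et al., 2018; Lee et al., 2019). This theory ends at the critical learning rate $2/\lambda_0$, where $\lambda_0$ is the top eigenvalue of the initial tangent kernel. Above it the linear model diverges. The network instead goes through a *catapult*: its loss becomes very large, its kernel shrinks, and training converges (Lewkowycz et al., 2020).

Zhu et al. (2024) study this regime by keeping one more Taylor term, which gives the neural quadratic model

$$\textbf{NQM:}\qquad g(w)=f_{\rm lin}(w)+\tfrac12(w-w_0)^T\nabla^2f(w_0)(w-w_0).\tag{2}$$

Write the learning rate as $\eta=(2+\delta)/\lambda_0$. For a two-layer ReLU architecture, trained on one example or on one-dimensional data, they prove that the loss of the NQM rises to $\Omega(m\delta^2/\log m)$ and comes back down. This holds on essentially all of the width-independent window $0<\delta<2$. They also find experimentally that the test loss of the NQM parallels that of the network. Can this second finding become a theorem like the one for (1), and on what window?

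**Main Contributions.** We answer this question in the single-example setting of Zhu et al. (2024), with their architecture and initialization. We compute the function that the ReLU network itself learns when $\delta$ is small. At a test input $x'$ that is not collinear with the training input, the limits $f_\infty$ and $g_\infty$ of training satisfy

$$f_\infty(x')-g_\infty(x')\approx \sqrt m\,\delta^4\,C(x')\,U,\qquad U\sim{\rm Unif}[-1,1],\tag{3}$$

with an explicit $C(x')>0$ (Theorem 2). On the ray opposite to the training input, the order is $\sqrt m\,\delta^6$.

The window of agreement therefore shrinks to a point, at the exact rate $m^{-1/8}$, or $m^{-1/12}$ in dimension one. Inside it, both models return the predictor of the linear model. Outside it, the NQM still returns that predictor, while the test loss of the network is of order $m\delta^8$, or $m\delta^{12}$ in dimension one (Corollary 1). So near the critical learning rate, the NQM is accurate exactly when the catapult has no effect on the predictions. Higher Taylor terms cannot help, because for this network they vanish.

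The models also differ on the training example. The peak loss of the network is asymptotically $0.665\ldots$ times that of the NQM (Theorem 1).

We know of no earlier asymptotic formula for the test predictions of a wide ReLU network after a catapult. The closest work is by Meltzer et al. (2023), who establish the catapult phase for a ReLU network on one scalar example and observe experimentally that activations become sparse. Gess & Heydecker (2026) analyze spikes of SGD, including a ReLU model whose initialization decouples it into two linear models. Bai et al. (2020) show that higher Taylor models approximate wide smooth networks increasingly well in the small-step regime. Reducing unstable training to equations for an amplitude and a sharpness is the self-stabilization idea of Damian et al. (2023); see also the normal form of MacDonald & Vidal (2026). We use that idea. Those analyses require smooth losses, whereas (3) is produced by the kink of the ReLU.

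**Origin of the exponent.** While the loss increases, of order $m\delta$ neurons are switched off for good. Each ends at distance $O(\delta)$ from where the NQM would put it, which suggests a discrepancy of $\sqrt m\,\delta^2$. However, consecutive steps remove neurons with opposite output weights, and their effects cancel except at the peak. There the amplitude of the oscillation follows a parabola of curvature of order $\delta^3$. One sign is left with a systematic excess of order $m\delta^3$ neurons, which gives $\sqrt m\,\delta^4$. The factor $U$ records where the vertex of the parabola falls between two iterations.

## 2 Notation and preliminary

Let $\sigma$ be the ReLU, with $\sigma'(0)=1$. The network and its NQM are

$$f(x)=\frac1{\sqrt{md}}\sum_{i=1}^m v_i\,\sigma(u_i^Tx),\qquad g(x)=\frac1{\sqrt{md}}\sum_{i=1}^m v_i\,u_i^Tx\,\mathbf 1\{u_{0,i}^Tx\ge0\}.\tag{4}$$

Both start from the same independent weights $u_{0,i}\sim\mathcal N(0,I_d)$ and $v_{0,i}\sim{\rm Unif}\{\pm1\}$. For a given $x\neq0$, almost surely $f(x)=g(x)$ for all weights near the initial ones. So $g$ is the Taylor model of every order at least two.

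We fix an example $(x,y)$ with $x\ne0$, and put $c=\|x\|/\sqrt d$ and $\hat x=x/\|x\|$. Both models are trained by gradient descent on half the squared error. A subscript $t$ denotes the iteration. The initial tangent kernel is $K(x,x')=\langle\nabla f(w_0;x),\nabla f(w_0;x')\rangle$, and $\lambda_t$ is the squared norm of the model's gradient at $x$ at time $t$. Thus $\lambda_0=K(x,x)$.

Several examples on one ray reduce to this case. For inputs $a_kx$ with $a_k>0$ and $\sum_ka_k^2=1$, the loss differs by a constant from that of the single example $(x,\sum_ka_ky_k)$.

**Assumption 1.** The learning rate is $\eta=(2+\delta)/\lambda_0$, where $\delta=\delta_m$ is deterministic, $\delta\to0$ and $\sqrt m\,\delta\to\infty$ as $m\to\infty$.

This includes the lower end $\delta\asymp\log m/\sqrt m$ of the range of Zhu et al. (2024). Small constant $\delta$ is treated in Corollary 1. We write $\epsilon=m^{-1/2}$, $\phi$ for the standard normal density, and $\phi_0=\phi(0)$. The symbols $o_P$ and $O_P$ denote orders in probability.

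**Prediction of the linear model.** At any sub-critical learning rate, $f_{\rm lin}$ converges to

$$f^*_{\rm lin}(x')=f_0(x')-K(x',x)\,\frac{f_0(x)-y}{\lambda_0}.\tag{5}$$

**Typical initializations.** Put $z_i=u_{0,i}^T\hat x$, and from now on write $v_i$ for $v_{0,i}$. Let $\mathbb E_m$ and $\mathbb P_m$ denote averages over the $m$ pairs $(z_i,v_i)$. Let $\mathbb E$ and $\mathbb P$ denote integration over a fresh pair $(z,v)$ with the same law, with the training trajectory held fixed. Define $\Xi_\pm(\zeta)=(\mathbb P_m-\mathbb P)(v=\pm1,\ z\ge\zeta)$. We work on the event that

$$\frac1B\le|f_0(x)-y|\le B,\qquad \Big|\frac{\lambda_0}{c^2}-1\Big|\le B\epsilon,\qquad \sup_{\zeta}|\Xi_\pm(\zeta)|+\int_0^\infty(1+\zeta)|\Xi_\pm(\zeta)|\,d\zeta\le B\epsilon .$$

For a large constant $B$ and all large $m$, its probability is arbitrarily close to one. This follows from the central limit theorem, the Dvoretzky–Kiefer–Wolfowitz inequality and Markov's inequality. Estimates written with $O$ and $o$ are uniform on this event, with constants that may depend on $B$ and on the fixed data.

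Suppose that $G(z,v)$ vanishes for $z<0$, has total variation at most $V$ on $z\le1$, and is $C^1$ on $z\ge1$ with $|\partial_zG|\le V(1+z)$. Integration by parts gives

$$\mathbb E_mG=\mathbb EG+O(\epsilon V).\tag{6}$$

This bound is deterministic on our event, so $G$ may depend on the trajectory.

## 3 Optimization dynamics of the network and of its NQM

Only $z_i(t)=u_i(t)^T\hat x$ and $v_i(t)$ move during training. For either model, let $r_t$ be the residual at $x$ multiplied by $\eta c/\sqrt m$. Put $\bar y=\eta cy/\sqrt m=O(\epsilon)$ and $\kappa=\eta c^2=2+\delta+O(\epsilon)$.

Call a neuron of the network *alive* at time $t$ if $z_i(t)\ge0$. Call a neuron of the NQM alive if $z_i(0)\geq0$. Alive neurons are updated by

$$z(t+1)=z(t)-r_tv(t),\qquad v(t+1)=v(t)-r_tz(t),$$

and the others do not move. A neuron of the network *dies at time $t$* if $z(t-1)\ge0>z(t)$, and it is *dead* from then on. No neuron of the NQM dies.

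**Dynamics equations.** The update is a scaled hyperbolic rotation. While $|r_t|<1$, define $\theta_0=0$, $N_0=1$ and

$$\theta_{t+1}=\theta_t-\operatorname{artanh}r_t,\qquad N_{t+1}=N_t(1-r_t^2).\tag{7}$$

A neuron that starts at $(z,v)$ and is alive at time $t-1$ has

$$z(t)=\sqrt{N_t}\,(z\cosh\theta_t+v\sinh\theta_t),\qquad v(t)=\sqrt{N_t}\,(v\cosh\theta_t+z\sinh\theta_t).\tag{8}$$

Since $r_t+\bar y=\kappa\,\mathbb E_m[v(t)z(t);\text{ alive}]$, we get

$$\begin{aligned}r_t={}&N_t\Big[(r_0+\bar y)\cosh2\theta_t+\frac{2+\delta}2\sinh2\theta_t\Big]-\bar y\\&-\kappa N_t\,\mathbb E_m\Big[vz\cosh2\theta_t+\frac{1+z^2}2\sinh2\theta_t;\text{ dead at time }t\Big].\end{aligned}\tag{9}$$

Changing the signs of $y$ and of all the $v_i$ changes the signs of all outputs. So we may assume $r_0>0$. Define

$$\rho_t=(-1)^tr_t,\qquad \mu_t=\eta\lambda_t-2-r_t(r_t+\bar y),\qquad \Lambda_t=\kappa\,\mathbb E_m[z(t+1)^2+v(t+1)^2;\text{ dies at time }t+1].$$

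A dying neuron has $z(t+1)+r_tv(t+1)=(1-r_t^2)z(t)\ge0$, and hence $|z(t+1)|\le|r_tv(t+1)|$. Expanding one update therefore gives

$$|\rho_{t+1}-(1+\mu_t)\rho_t|\le\Lambda_t|\rho_t|,\qquad \eta\lambda_{t+1}=\eta\lambda_t-r_t^2(4-\eta\lambda_t)-4r_t\bar y-\Lambda_t.\tag{10}$$

For $\Lambda_t=0$ these are the equations of Zhu et al. (2024). When $\rho_t$, $\mu_t$ and $\Lambda_t$ are $O(\delta)$, they imply

$$\mu_{t+1}=\mu_t-\Lambda_t-2\rho_t^2+o(\delta)\rho_t.\tag{11}$$

**Which neurons die.** For the network, let $T$ be the first $t\geq0$ with $\rho_{t+1}\le\rho_t$. Put $b_t=(-1)^t\theta_t$ and $b_{-1}=\rho_{-1}=0$. By (7),

$$\Delta_t:=b_t-b_{t-2}=\operatorname{artanh}\rho_{t-1}-\operatorname{artanh}\rho_{t-2}\qquad(t\ge1).\tag{12}$$

Thus $\Delta_t>0$ for $1\le t\le T+1$, and $\Delta_{T+2}\le0$. By (8), the neurons that die at a time $t\le T+1$ are exactly those with

$$v=(-1)^{t+1},\qquad \tanh b_{t-2}\le z<\tanh b_t.\tag{13}$$

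### 3.1 Catapult dynamics with and without dying neurons

The following constants appear throughout:

$$\chi=\exp\Big(-\frac{\arctan\sqrt{16\pi-1}}{\sqrt{16\pi-1}}\Big)\approx0.816,\qquad R_*=\frac\chi{\sqrt2}.$$

**Theorem 1 (Two different catapults).** *Under Assumption 1, with probability tending to one, the weights of both models converge and their training losses tend to zero. Up to factors $1+o_P(1)$:*

| | NQM | Network |
|---|---|---|
| Largest training loss | $c^2m\delta^2/16$ | $\chi^2c^2m\delta^2/16$ |
| $2-\eta\lambda_\infty$ | $\delta$ | $\chi\delta$ |
| Number of neurons that die | $0$ | $\chi m\delta/(4\sqrt\pi)$ |

*Proof.* In the absence of deaths, the complex number $Z_t=\mu_t+\mathrm i\sqrt2\rho_t$ moves along a circle.

**Lemma 1.** *Suppose that $\rho_{t_1}>0$, that $|Z_{t_1}|=\Theta(\delta)$, and that the set of alive neurons is fixed from time $t_1$ on. Put $\xi_t=\sum_{t_1\le j<t}\rho_j$. Then, uniformly in $t\ge t_1$,*

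$$\rho_t>0,\qquad \arg Z_{t_1}+\sqrt2\,\xi_t\le\pi+o(1),\qquad Z_t=Z_{t_1}e^{\mathrm i\sqrt2\xi_t}+o(\delta).$$

*Moreover, $\mu_\infty=-|Z_{t_1}|+o(\delta)$ and $\sum_{t\ge t_1}\rho_t^2=\frac12(\mu_{t_1}-\mu_\infty)+o(\delta)$.*

The proof is in Appendix A. For the NQM, $Z_0=\delta+o(\delta)$. So $Z_t$ traverses a half circle of radius $\delta$, and the largest $\rho_t$ is $\delta/\sqrt2+o(\delta)$. The loss equals $mc^2\rho_t^2/(2\kappa^2)$, which gives the first column. We now turn to the network.

**Increasing phase.** Dying neurons add a damping term to the oscillation.

**Lemma 2.** *The time $T$ is finite, and $1-N_{T+1}=O(\delta)$. For $t\in\{T,T+1\}$,*

$$\rho_t=(R_*+o(1))\delta,\qquad b_t=(R_*/2+o(1))\delta,\qquad \Delta_{t+1}=o(\delta^2).$$

The proof is in Appendix B.

**Decreasing phase.** We show that no neuron dies after time $T+1$. By (6), (13) and Lemma 2, $\Lambda_T=O(\Delta_{T+1}+\epsilon)=o(\delta)$. Also $\rho_{T+1}/\rho_T$ is at most $1$ and equals $1+o(\delta)$. So (10) gives $\mu_T=o(\delta)$ and $\mu_T-\Lambda_T\le0$. Then (11) gives

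$$\mu_{T+1}<0,\qquad Z_{T+1}=\mathrm i\chi\delta+o(\delta).$$

Consider the auxiliary run in which the set of alive neurons is frozen at time $T+1$, and apply Lemma 1 to it. While $\rho_t\ge\delta/10$, (11) shows that $\mu_t$ decreases. When $\rho_t<\delta/10$, the position of $Z_t$ on its quarter circle gives $\mu_t<-\delta/2$. Hence $\mu_t<0$ for all $t\geq T+1$, and $\rho_t$ decreases.

From time $T$ on, the increments of $\theta_t$ thus alternate in sign and do not grow in size. Every later $\theta_t$ lies between $\theta_T$ and $\theta_{T+1}$. By (8), no further neuron crosses zero, so the auxiliary run is the true one.

Lemma 1 now gives $\mu_\infty=-\chi\delta+o(\delta)$ and

$$N_T-N_\infty=\chi\delta/2+o(\delta)=\sqrt2\,b_T+o(\delta).\tag{14}$$

By (6) and (13), the fraction of neurons that die is $\phi_0R_*\delta/2+o(\delta)$. In both models $\sum_t|r_t|<\infty$, so the weights converge. ∎

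### 3.2 Fine structure of the peak

Predictions depend on finer information than Theorem 1 provides. Define the *sign* and the *phase* of the peak of the network by

$$s=\operatorname{sign}(f_T(x)-y),\qquad \omega=\frac{\Delta_{T+1}}{\Delta_{T+1}-\Delta_{T+2}}\in(0,1].$$

The parabola through the values of $\operatorname{artanh}|r_t|$ at $T-1,T,T+1$ has its vertex at $T+\omega-\frac12$. When $r_0>0$, we have $s=(-1)^T$.

Let $DX_t=X_t-X_{t-1}$. Call a sequence $X_t$ *regular of size $S_t$* if for every $k\ge0$ there are constants $C_k$ and $t_k$ such that

$$|D^kX_t|\le C_kS_t\,(\delta^k+\epsilon/\delta)\qquad\text{for }t_k\le t\le T+1 .$$

Put $a_0=r_0/(2+\delta)$ and $\varpi_t=(1+\delta)^ta_0/\delta$.

**Lemma 3.** *The sequences $b_t$ and $1-N_t$ are regular of size $\delta$, and $\Delta_t$ is regular of size $\delta^2\varpi_t$. We have $\varpi_{T+1}=O(1)$, and $\Delta_t=O(\epsilon)$ for bounded $t$. For every fixed $j\ge0$,*

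$$\Delta_{T+1-j}=2(R_*\delta)^3(\omega+j)+o(\delta^3)+O(\epsilon\delta).\tag{15}$$

**Lemma 4.** *If in addition $\delta\ge m^{-1/5}$, then $(s,\omega)$ converges in law to the uniform distribution on $\{\pm1\}\times[0,1]$.*

The proofs are in Appendices C and D.

## 4 Agreement in generalization ends at $m^{-1/8}$

For $0<\beta<\pi$, define

$$\Psi(\beta)=\frac{(1+\sqrt\pi)\sin\beta+(\pi-2\beta)\cos\beta}{2\pi}>0 .$$

**Theorem 2 (Predictions after the catapult).** *Suppose that Assumption 1 holds. Fix $x'\ne0$ at angle $\beta\in(0,\pi]$ from $x$. The NQM satisfies $g_\infty(x')=f^*_{\rm lin}(x')+o_P(1)$. If $\beta<\pi$, then*

$$f_\infty(x')-g_\infty(x')=\sqrt m\,\delta^4\,\frac{\|x'\|}{\sqrt d}\left[\frac{\chi^4\,\Psi(\beta)}{32\sqrt{2\pi}}\;s\,(2\omega-1)+o_P(1)\right]+o_P(1).\tag{16}$$

*If $\beta=\pi$, then*

$$f_\infty(x')-g_\infty(x')=\sqrt m\,\delta^6\,\frac{\|x'\|}{\sqrt d}\left[-\frac{\chi^6}{16\sqrt{2\pi}}\;s\,\omega(1-\omega)+o_P(1)\right]+o_P(1).\tag{17}$$

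At $\beta=0$ the two models agree exactly, since both fit the label. The pair $(s,\omega)$ is the same for all test inputs.

*Proof.* Define

$$\psi(z)=\int\sigma\big(\|x'\|(z\cos\beta+\zeta\sin\beta)\big)\phi(\zeta)\,d\zeta,\qquad k=\mathbb E[z\psi(z)+\psi'(z);\ z>0].$$

The arc-cosine formulas (Cho & Saul, 2009) give $k=\|x'\|(\sin\beta+2(\pi-\beta)\cos\beta)/(2\pi)$. We have $K(x',x)=ck/\sqrt d+o_P(1)$ and $\sqrt m\,a_0=c(f_0(x)-y)/\lambda_0$. So (5) reads

$$f^*_{\rm lin}(x')=f_0(x')-\sqrt{m/d}\;a_0k+o_P(1).\tag{18}$$

For either model, write $p=\sqrt{N_\infty}\cosh\theta_\infty$ and $q=\sqrt{N_\infty}\sinh\theta_\infty$.

**The NQM.** Lemma 1 gives $N_\infty=1-O(\delta)$. Setting $r_\infty=0$ in (9) then gives $\theta_\infty=-a_0+O(\epsilon\delta)$. By (8), $g_\infty(x')-f_0(x')$ is $(md)^{-1/2}$ times the sum of

$$(pv_i+qz_i)\big(u_{0,i}^Tx'+((p-1)z_i+qv_i)\,\hat x^Tx'\big)-v_iu_{0,i}^Tx'$$

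over the neurons with $z_i\ge0$ and $u_{0,i}^Tx'\ge0$.

Expand this in powers of $p-1$ and $q$. The terms without $q$ contain a factor $p-1=O(\delta)$, and their coefficients are odd in $v_i$. They contribute $O_P(\delta)$. The remaining terms contribute $\sqrt{m/d}\,q\,(k+o_P(1))$. Comparing with (18) proves the first claim.

**The dead neurons.** The next lemma expresses the cancellation described in the introduction. For a dead neuron, let $b_\dagger$ and $N_\dagger$ be the values of $b_t$ and $N_t$ at its time of death. Put

$$M=\tfrac14\phi_0\,s\,(2\omega-1)(R_*\delta)^3.$$

**Lemma 5.** *Let $H(z,b,N)$ be smooth on a fixed neighbourhood of $(0,0,1)$, with each derivative $O(1)$ and with $H(0,0,1)=O(\delta)$. Then*

$$\mathbb E[v\,H(z,b_\dagger,N_\dagger);\ {\rm dead}]=M\,H(b_T,b_T,N_T)+o(\delta^4)+O(\epsilon\delta).\tag{19}$$

*Moreover,*

$$\mathbb E[v(\infty)\,|z(\infty)|;\ {\rm dead}]=-\tfrac12\phi_0\,s\,\omega(1-\omega)(R_*\delta)^6+o(\delta^6)+O(\epsilon\delta).\tag{20}$$

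The proof is in Appendix E.

**The network at $\beta=\pi$.** Only dead neurons change the output at $x'$, so

$$f_\infty(x')-f_0(x')=\sqrt{m/d}\,\|x'\|\;\mathbb E_m[v(\infty)|z(\infty)|;\text{ dead}].$$

On each interval in (13), the integrand is $O(\Delta_t)$ and has a bounded derivative. Its total variation is therefore $O(\sum_{t\le T+1}\Delta_t)=O(\delta)$. Almost surely $g_\infty(x')=f_0(x')$. Now (6) and (20) give (17), because $R_*^6=\chi^6/8$.

**The network at $\beta<\pi$.** In this case $\psi$ is smooth, and its derivatives of positive order are bounded.

We first find $\theta_\infty$. We know that $\theta_\infty$, $1-N_\infty$ and the fraction of dead neurons are $O(\delta)$. Setting $r_\infty=0$ in (9) and using (6) gives

$$\theta_\infty=-a_0+(1+O(\delta))\,\mathbb E[vz;\text{ dead}]+O(\epsilon\delta).$$

By (19) with $H=z$,

$$\theta_\infty=-a_0+Mb_T+o(\delta^4)+O(\epsilon\delta).\tag{21}$$

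Next, condition on all pairs $(z_i,v_i)$, which determine the trajectory. The components of the $u_{0,i}$ orthogonal to $x$ are still independent Gaussians. So the changes in the terms $v_i\sigma(u_i^Tx')$ over training are conditionally independent. Their second moments are $O(\delta^2(1+z_i^4))$, and their means are $G(z_i,v_i)$, where

$$G(z,v)=v(\infty)\psi(z(\infty))-v\psi(z).$$

The function $G$ vanishes for $z<0$. On the dead range, which has length $O(\delta)$, it is $O(\delta)$ and has a bounded derivative between its jumps. The jumps between consecutive intervals in (13) are $O(\Delta_t+N_{t-2}-N_t)$, and they sum to $O(\delta)$. On the alive range, $G$ starts at $O(\delta)$ and has derivative $O(\delta(1+z))$. So (6) applies with $V=O(\delta)$, and

$$f_\infty(x')-f_0(x')=\sqrt{m/d}\;\mathbb EG+O_P(\delta).\tag{22}$$

Since $\mathbb E[v\psi(z);z\ge0]=0$, we have $\mathbb EG=I_1+I_2$, where

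$$\begin{aligned}I_1&=\mathbb E[(pv+qz)\psi(pz+qv);\ z\ge0],\\ I_2&=\mathbb E[v(\infty)\psi(z(\infty))-(pv+qz)\psi(pz+qv);\text{ dead}].\end{aligned}$$

The term $I_1$ is smooth in $(p,q)$ and odd in $q$, and $\partial_qI_1(1,0)=k$. Hence $I_1=\theta_\infty(k+O(\delta))$.

In $I_2$ we may set $\theta_\infty=0$, at a cost of $O(\delta|\theta_\infty|)=O(\epsilon\delta+\delta^5)$. By (8), what remains is the left side of (19) with

$$H(z,b,N)=\sqrt N(\cosh b-z\sinh b)\,\psi\big(\sqrt N(z\cosh b-\sinh b)\big)-\sqrt{N_\infty}\,\psi\big(\sqrt{N_\infty}\,z\big).$$

By (14),

$$H(b_T,b_T,N_T)=(\sqrt{N_T}-\sqrt{N_\infty})\psi(0)-b_T\psi'(0)+O(\delta^2)=b_T\Big(\frac{\psi(0)}{\sqrt2}-\psi'(0)\Big)+o(\delta).$$

Combining these estimates with (21) gives

$$\mathbb EG=-a_0k+Mb_T\Big(k+\frac{\psi(0)}{\sqrt2}-\psi'(0)\Big)+o(\delta^4)+O(\epsilon\delta).$$

Here $\psi(0)=\phi_0\|x'\|\sin\beta$ and $\psi'(0)=\frac12\|x'\|\cos\beta$, so the bracket equals $\|x'\|\Psi(\beta)$. Also $Mb_T=\frac1{32}\phi_0\chi^4\delta^4s(2\omega-1)+o(\delta^4)$. Substituting in (22) and using (18) proves (16). ∎

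**Corollary 1 (The window of agreement).**

1. *Under Assumption 1, fix $x'$ with $0<\beta<\pi$. Then $f_\infty(x')-g_\infty(x')\to0$ in probability if and only if $\delta=o(m^{-1/8})$. For $\beta=\pi$, the condition is $\delta=o(m^{-1/12})$.*

2. *Under Assumption 1, fix a finite labelled test set. The test loss of $g_\infty$ equals that of $f^*_{\rm lin}$ plus $o_P(1)$, and so is $O_P(1)$. If some test input is not collinear with $x$ and $m\delta^8\to\infty$, then for a constant $C>0$,*
$$\frac{\text{test loss of }f_\infty}{m\delta^8}\Rightarrow CU^2,\qquad U\sim{\rm Unif}[-1,1].$$
*If $d=1$, some test input has sign opposite to $x$, and $m\delta^{12}\to\infty$, the same holds with normalization $m\delta^{12}$ and limit $C(1-U^2)^2$.*

3. *Fix $x'$ with $0<\beta<\pi$, and $p_0>0$. There are $c_0,\delta_0>0$ such that, for every constant $\delta\in(0,\delta_0)$ and all large $m$, with probability at least $1-p_0$ both models converge and*
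$$|f_\infty(x')|\ge c_0\sqrt m\,\delta^4,\qquad |g_\infty(x')-f^*_{\rm lin}(x')|\le1 .$$

*Proof.* The brackets in (16) and (17) are $O_P(1)$, which gives sufficiency in part 1. If the condition fails, there is a subsequence along which $\sqrt m\,\delta^4$, respectively $\sqrt m\,\delta^6$, is bounded below. Along it Lemma 4 applies, and the bracket has a limit law with no atom at zero. This gives necessity. Part 2 follows by squaring (16) and (17).

For part 3, choose $c_0$ so that the limit law of $|f_\infty(x')|/(\sqrt m\,\delta^4)$ given by (16) has mass less than $p_0/2$ on $[0,c_0]$. If no $\delta_0$ worked, there would be counterexamples $(\delta_j,m_j)$ with $\delta_j\to0$ and increasing widths $m_j\ge\delta_j^{-20}$. They would contradict Theorem 2 and Lemma 4. ∎

## 5 Summary and Discussion

**Summary.** A ReLU network and its NQM both catapult, but they learn the same function only very close to the critical learning rate. In the single-example setting, no approximation theorem for the learned predictor holds on a window $2<\eta\lambda_0<2+\delta_0$ of constant length. Such a theorem holds precisely for $\delta=o(m^{-1/8})$, or $\delta=o(m^{-1/12})$ in dimension one, within the range of Assumption 1.

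This does not contradict the experiments of Zhu et al. (2024). They use many training examples and report the best test loss along the run. Also, the constant $\chi^4/(32\sqrt{2\pi})\approx0.0055$ is small. At $m=5000$ and $\delta=1/2$, its product with $\sqrt m\,\delta^4$ is about $0.02$.

**Future directions.** Our results concern small $\delta$ and training inputs on one ray. With several directions in the data, a neuron that is switched off for one example can be moved by another, and the exponent may change. It would also be useful to find a tractable correction to the NQM that accounts for these switches on general data.

# Appendix

## A Proof of Lemma 1

Suppose that $\xi_j\le3$ and $|Z_j|\le2|Z_{t_1}|$ for $t_1\le j\le t$. By (10) and (11) with $\Lambda_j=0$,

$$\rho_{j+1}=(1+\mu_j)\rho_j>0,\qquad Z_{j+1}=Z_j(1+\mathrm i\sqrt2\rho_j)+o(\delta)\rho_j=Z_je^{\mathrm i\sqrt2\rho_j}+o(\delta)\rho_j .$$

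Summing the errors gives $Z_{t+1}=Z_{t_1}e^{\mathrm i\sqrt2\xi_{t+1}}+o(\delta)$. The points $Z_j$ stay in the upper half-plane, and $\xi_j$ increases by $O(\delta)$ per step. Hence $\arg Z_{t_1}+\sqrt2\xi_{t+1}\le\pi+o(1)$. Since $\pi/\sqrt2<3$, both hypotheses hold at time $t+1$, and so for all times.

Thus $\sum_t\rho_t<\infty$, and by (11) $\mu_t$ converges, with $|\mu_\infty|=|Z_{t_1}|+o(\delta)$. A positive limit would contradict $\rho_t\to0$, so $\mu_\infty<0$. Summing (11) gives the last claim. ∎

## B Proof of Lemma 2

### B.1 A closed recursion

Put $a_t=b_t+(-1)^ta_0$ for $t\ge0$, and $a_{-1}=a_0$. For $t\geq0$ we have $\theta_t=(-1)^ta_t-a_0$ and

$$a_{t+1}=\operatorname{artanh}\rho_t-a_t,\qquad N_{t+1}=N_t(1-\rho_t^2).\tag{23}$$

Also $\Delta_t=a_t-a_{t-2}$ for $t\ge2$. Define

$$P(a)=\tfrac12\int_0^{\tanh a}z\phi(z)\,dz,\qquad Q(a)=\tfrac14\int_0^{\tanh a}(1+z^2)\phi(z)\,dz,$$

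$$\begin{aligned}W(a,a')&=\big[\tfrac12-Q(a)-Q(a')\big]\sinh2a+\big[P(a)-P(a')\big]\cosh2a\\&=a-\tfrac14\phi_0(a+a')^2+O(|a|^3+|a'|^3).\end{aligned}$$

Let $t\le T+1$. Suppose that $0<a_t=O(\delta)$ and that $a_0$, $a_{t-1}$ and $1-N_t$ are $O(a_t)$. We claim that

$$\rho_t=(2+\delta)N_tW(a_t,a_{t-1})+O(\epsilon a_t).\tag{24}$$

Since $r_0=(2+\delta)a_0$, the first line of (9) equals $(-1)^t\frac{2+\delta}2N_t\sinh2a_t+O(\epsilon a_t)$.

By (13), the dead neurons at time $t$ are those with $v=(-1)^{t+1}$ and $0\le z<\tanh b_t$, and those with $v=(-1)^t$ and $0\le z<\tanh b_{t-1}$. The integrand in the second line of (9) thus has total variation $O(a_t)$. By (6), replacing $\mathbb E_m$ by $\mathbb E$ costs $O(\epsilon a_t)$. The resulting expectation is

$$(-1)^t\Big(\big[P(b_{t-1})-P(b_t)\big]\cosh2b_t+\big[Q(b_t)+Q(b_{t-1})\big]\sinh2b_t\Big).$$

It vanishes to second order at the origin. So replacing each $b$ by the corresponding $a$, and $\kappa$ by $2+\delta$, also costs $O(\epsilon a_t)$. This proves (24).

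Now put $\ell_t=\log(a_t/\delta)$, $\gamma_t=(1-N_t)/\delta$ and $h=\log(1+\delta)$. Without the error term, (23) and (24) take the form

$$\ell_{t+1}=\ell_t+h+\delta\,\Phi_1(\ell_t,\ell_{t-1},\gamma_t),\qquad \gamma_{t+1}=\gamma_t+\delta\,\Phi_2(\ell_t,\ell_{t-1},\gamma_t).\tag{25}$$

In this recursion, $a_{t+1}/a_t$ is a smooth function of $(a_t,\,1-N_t,\,\ell_{t-1}-\ell_t,\,\delta)$. It equals $1+\delta$ when the first two arguments vanish. Writing $\alpha=e^{\ell_t}$ and $\gamma=\gamma_t$, we obtain three properties.

- Both $\Phi_1$ and $\Phi_2$ are smooth in $(\alpha,\gamma,\ell_{t-1}-\ell_t,\delta)$, including at $\alpha=0$ and at $\delta=0$.
- The function $\Phi_1$ vanishes at $\alpha=\gamma=0$, and $\Phi_2$ is $\alpha^2$ times a smooth function.
- At $\delta=0$ and $\ell_{t-1}=\ell_t$, we have $\Phi_1=-2\gamma-2\phi_0\alpha$ and $\Phi_2=4\alpha^2$.

### B.2 The limiting equation

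The continuous counterpart of (25) is

$$\alpha'=\alpha(1-2\gamma-2\phi_0\alpha),\qquad \gamma'=4\alpha^2,\tag{26}$$

with $\alpha(\tau)\sim e^\tau$ and $\gamma(\tau)\to0$ as $\tau\to-\infty$. Put $R=2\alpha$ and change time by $d\xi=R\,d\tau$. Then (26) becomes the damped oscillator

$$\ddot R+\phi_0\dot R+2R=0,\qquad R(0)=0,\quad\dot R(0)=1 .$$

Its solution is $R=\Omega^{-1}e^{-\phi_0\xi/2}\sin\Omega\xi$, with $\Omega=\frac12\phi_0\sqrt{16\pi-1}$. The range $0<\xi<\pi/\Omega$ corresponds to all $\tau\in\mathbb R$. On this range $R$ has a single critical point, a maximum with value $\chi/\sqrt2=R_*$.

Let $\tau_*$ be the time of this maximum. Then $(\log\alpha)'$ tends to $1$ at $-\infty$, is positive before $\tau_*$, and is negative after it. By (26), $(\log\alpha)''(\tau_*)=-2R_*^2$. For $\tau\le\tau_*+2$, we also have $\log\alpha=\tau+O(e^\tau)$ and $\gamma=O(e^{2\tau})$.

### B.3 Stability

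Let $\tau_t=\ell_0+th$, so that $e^{\tau_t}=\varpi_t$ and $\varpi_0\asymp\epsilon/\delta$. We consider only times with $\tau_t\le\tau_*+1$. There are $O(\delta^{-1}\log(\delta/\epsilon))$ of them, and $\sum_t\delta\varpi_t=O(1)$ over this range.

Fix $A$ such that the solution of (26) satisfies $|\log\alpha-\tau|\le A-1$ and $|\gamma|\le(A-1)e^\tau$ for $\tau\le\tau_*+2$. Call a sequence *confined* if $|\ell_t-\tau_t|\le A$ and $|\gamma_t|\le A\varpi_t$. Say that it has *defect* $\nu_t$ if it satisfies the two equations in (25) with errors at most $\nu_t$ and $\varpi_t\nu_t$, respectively.

In the confined region, $\Phi_1$ and its derivatives in the two $\ell$ variables are $O(\varpi_t)$, and its other derivatives are $O(1)$. The function $\Phi_2$ and all its derivatives are $O(\varpi_t^2)$. For two confined sequences, the distance $E_t=|\ell_t-\tilde\ell_t|+|\gamma_t-\tilde\gamma_t|/\varpi_t$ therefore satisfies

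$$E_{t+1}\le E_t+C\delta\varpi_t\big(E_t+|\ell_{t-1}-\tilde\ell_{t-1}|\big)+2(\nu_t+\tilde\nu_t).$$

The discrete Gronwall inequality gives

$$E_t=O\Big(E_0+\varpi_0+\sum_{j<t}(\nu_j+\tilde\nu_j)\Big),\tag{27}$$

where the term $\varpi_0$ covers the entry at time $-1$. This bound needs confinement only before time $t$.

The sampled solution $(\log\alpha(\tau_t),\gamma(\tau_t))$ has defect $O(\delta^2\varpi_t)$. By (24), the true sequence has defect $O(\epsilon)$ while it is confined and $t\le T+1$. Their initial distance is $O(\varpi_0)$. Hence

$$E_t=O\Big(\delta+\frac\epsilon\delta\log\frac\delta\epsilon\Big)=o(1).$$

By induction, the true sequence is confined and obeys this bound for all $t\le T+2$ with $\tau_t\le\tau_*+1$. Since $\epsilon=o(\delta)$, (25) then gives

$$D\ell_t=\delta\big((\log\alpha)'(\tau_t)+o(1)\big),\qquad D\gamma_t=\delta\big(\gamma'(\tau_t)+o(1)\big).\tag{28}$$

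For $t\ge2$, the sign of $\Delta_t$ is that of $D\ell_t+D\ell_{t-1}$. By (28), $\Delta_t$ first becomes nonpositive at a time with $\tau_t=\tau_*+o(1)$. Thus $T$ is finite and $\tau_T\to\tau_*$. At times $t\le T+2$ within a bounded distance of $T$, we have $a_t=(R_*/2+o(1))\delta$ and $D\ell_t=o(\delta)$. The claims of the lemma now follow from (23) and $|a_t-b_t|=O(\epsilon)$. ∎

## C Proof of Lemma 3

We use a discrete chain rule. If $F$ is smooth with bounded derivatives, then for $k\geq1$ the difference $|D^kF(Y_t)|$ is bounded by a finite sum of terms $C\prod_j|D^{k_j}Y_{t_j}|$. Here $k_j\ge1$, $\sum_jk_j=k$ and $t-k\le t_j\le t$. This follows by induction from the discrete Leibniz rule and the identity $DF(Y_t)=\tilde F(Y_t,Y_{t-1})\,DY_t$, in which $\tilde F$ is smooth.

We claim that for each $k\ge1$ there is a constant $t_k$ such that

$$|D^k\ell_t|+|D^k\gamma_t|=O(\delta^k+\epsilon)\qquad\text{for }t_k\le t\le T+2.\tag{29}$$

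The case $k=1$ is (28). Assume the claim up to order $k$, and apply $D^k$ to (25), which the true sequence satisfies with error $O(\epsilon)$. The chain rule bounds the differences of order $k+1$ by $\delta\cdot O(\delta^k+\epsilon)+O(\epsilon)$. This proves (29).

Applying the chain rule to $a_j/a_t=e^{\ell_j-\ell_t}$ for $j$ near $t$ gives

$$|D^ka_t|=O\big(\delta\varpi_t(\delta^k+\epsilon)\big).$$

Now $\Delta_t=Da_t+Da_{t-1}$, $b_t=a_t+O(\epsilon)$ and $1-N_t=\delta\gamma_t$. This proves the three regularity claims. We have $\varpi_{T+1}=O(1)$ because $\tau_T\to\tau_*$. For bounded $t$, confinement gives $b_t=O(\epsilon)$, and so $\Delta_t=O(\epsilon)$.

For (15), apply $D$ once to the first equation in (25) and use (28). This gives

$$D^2\ell_t=\delta^2\big((\log\alpha)''(\tau_t)+o(1)\big)+O(\epsilon).\tag{30}$$

For $t\le T+2$ within a bounded distance of $T$, it follows that

$$D^2a_t=a_{t-1}\big(e^{D\ell_t}-2+e^{-D\ell_{t-1}}\big)=a_{t-1}\big(D^2\ell_t+o(\delta^2)\big)=-(R_*\delta)^3+o(\delta^3)+O(\epsilon\delta).$$

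So $D\Delta_t=-2(R_*\delta)^3+o(\delta^3)+O(\epsilon\delta)$ at these times. By definition $\Delta_{T+1}=-\omega\,D\Delta_{T+2}$, which gives (15) for $j=0$. Adding $j$ differences gives the general case. ∎

## D Proof of Lemma 4

We first locate the peak to within $o(1)$ iterations, by comparison with one deterministic orbit.

Let $(\bar\ell_j,\bar\gamma_j)$ solve (25) exactly, with $\bar\ell_{-1}=\bar\ell_0=-\log m$ and $\bar\gamma_0=0$. The argument of Appendix B.3 applies to it, with the clock $\bar\tau_j=-\log m+jh$. So it is confined, and it satisfies (28) and (30) without the $\epsilon$ term. Extend it to real $j$ by linear interpolation. Put $j_0=(\ell_0+\log m)/h$, so that $\bar\tau_{j_0+t}=\tau_t$.

The shifted sequence $(\bar\ell_{j_0+t},\bar\gamma_{j_0+t})$ is a fixed convex combination of two exact orbits, one step apart. These differ by $O(\delta)$ in $\ell$ and by $O(\delta\varpi_t^2)$ in $\gamma$. By the derivative bounds in Appendix B.3, the errors of linear interpolation of $\Phi_1$ and $\Phi_2$ between them are $O(\delta^2\varpi_t)$ and $O(\delta^2\varpi_t^2)$. So the shifted sequence has defect $O(\delta^3\varpi_t)$.

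Summing (25) gives $\bar\ell_{j_0}=\ell_0+O(\varpi_0)$ and $\bar\gamma_{j_0}=O(\varpi_0^2)$. By (27), the distance between the shifted sequence and the true one is

$$O\Big(\delta^2+\frac\epsilon\delta\log\frac\delta\epsilon\Big)=o(\delta),$$

where we used $\delta\ge m^{-1/5}$. By (25), their increments in $\ell$ differ by $o(\delta^2)$.

Consider the deterministic, piecewise linear function $J(j)=\bar\ell_j-\bar\ell_{j-2}$. By (28) and (30), it is strictly decreasing and changes sign while $\bar\tau_j$ is in a small fixed neighbourhood of $\tau_*$. Call its zero $j_*$. Then $\bar\tau_{j_*}\to\tau_*$, and the slope of $J$ is $-(4R_*^2+o(1))\delta^2$ wherever $\bar\tau_j=\tau_*+o(1)$. On the other hand, (15) gives

$$J(j_0+T+1)=\ell_{T+1}-\ell_{T-1}+o(\delta^2)=4R_*^2\delta^2(\omega+o(1)).$$

Hence $j_*-(j_0+T+1)=\omega+o(1)$.

Put $Y=f_0(x)-y$. Then $\ell_0=\log(c\,\epsilon|Y|/(\delta\lambda_0))$, and $\log(\lambda_0/c^2)=O(\epsilon)=o(h)$. So there is a deterministic number $n_m$ such that, for either sign of $Y$,

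$$T+\omega=n_m-h^{-1}\log|Y|+o(1),\qquad s=(-1)^T\operatorname{sign}Y.\tag{31}$$

By the Berry–Esseen theorem, $Y$ is within $O(\epsilon)$ of $\mathcal N(-y,c^2/2)$ in Kolmogorov distance. Consider the event that $Y$ has a given sign, that $1/B\le|Y|\le B$, and that $h^{-1}\log|Y|$ lies in a given arc modulo $2$. It is a union of $O(1/\delta)$ intervals. Its probability is therefore within $O(\epsilon/\delta)=o(1)$ of the Gaussian one.

For a Gaussian, a Riemann sum shows that $h^{-1}\log|Y|$ modulo $2$ becomes uniform and independent of the sign as $h\to0$, uniformly over arcs. Letting $B\to\infty$, we conclude from (31) that $T+\omega$ modulo $2$ is asymptotically uniform and independent of $\operatorname{sign}Y$. This proves the lemma. ∎

## E Proof of Lemma 5

We use Euler's transformation of an alternating sum. If $G_t=0$ for $t\le0$, then for every $k\geq1$,

$$\sum_{t\le n}(-1)^{n-t}G_t=\sum_{j=0}^{k-1}\frac{D^jG_n}{2^{j+1}}+\frac1{2^k}\sum_{t\le n}(-1)^{n-t}D^kG_t.\tag{32}$$

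Indeed, the left side $\Sigma_n$ satisfies $2\Sigma_n=G_n+D\Sigma_n$, and we iterate this identity.

By the Leibniz rule, sizes of regular sequences multiply. By the chain rule of Appendix C, a smooth function with bounded derivatives of regular sequences of size $1$ is regular of size $1$. Lemma 3 gives $\sum_{t\le T+1}\varpi_t=O(1/\delta)$.

**Proof of (19).** By (13), the left side of (19) equals $s\sum_{t=1}^{T+1}(-1)^{T+1-t}G_t$, where

$$G_t=\tfrac12\int_{\tanh b_{t-2}}^{\tanh b_t}H(z,b_t,N_t)\phi(z)\,dz=\Delta_t\,\bar H(b_t,b_{t-2},N_t).$$

The substitution $z=\tanh(b_{t-2}+\xi\Delta_t)$, $0\le\xi\le1$, shows that $\bar H$ is smooth with bounded derivatives and that $\bar H(0,0,1)=O(\delta)$. So $\bar H/\delta$ is a bounded function, with bounded derivatives, of $(b_t/\delta,b_{t-2}/\delta,\gamma_t)$. By Lemma 3, $G_t$ is regular of size $\delta^3\varpi_t$, and $G_t=O(\epsilon\delta)$ for bounded $t$.

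Apply (32) with $n=T+1$ and $k=3$. The remainder and the term $D^2G_{T+1}$ are both $O(\delta^5+\epsilon\delta)$. For $j=0,1$, (15) gives

$$G_{T+1-j}=\phi_0(R_*\delta)^3(\omega+j)\,H(b_T,b_T,N_T)+o(\delta^4)+O(\epsilon\delta).$$

So in $\frac12G_{T+1}+\frac14DG_{T+1}$, the factor $\omega+j$ is replaced by $\frac14(2\omega-1)$. This proves (19).

**Proof of (20).** By (8), the left side of (20) is the same alternating sum with

$$G_t=\tfrac12N_t\int_{\tanh b_{t-2}}^{\tanh b_t}(\cosh b_t-z\sinh b_t)(\sinh b_t-z\cosh b_t)\,\phi(z)\,dz .$$

The integrand vanishes at the upper limit. So $G_t=\Delta_t^2\,\bar H(b_t,b_{t-2},N_t)$, where now $\bar H$ is smooth with $\bar H(0,0,1)=\phi_0/4$. Thus $G_t$ is regular of size $\delta^4\varpi_t$, and $G_t=O(\epsilon^2)$ for bounded $t$.

Apply (32) with $k=4$. The remainder and the term $D^3G_{T+1}$ are both $O(\delta^7+\epsilon\delta)$. For $j=0,1,2$, (15) gives

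$$G_{T+1-j}=\phi_0(R_*\delta)^6(\omega+j)^2+o(\delta^6)+O(\epsilon\delta).$$

Up to these errors, the first three terms of (32) add up to $\phi_0(R_*\delta)^6$ times

$$\frac{\omega^2}2-\frac{2\omega+1}4+\frac28=-\frac{\omega(1-\omega)}2 .$$

This proves (20). ∎
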